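\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\He}{\mathcal H}
\newcommand{\En}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\n}{\mathfrak n}
\newcommand{\YH}{Y^{\mathrm H}}
\newcommand{\YG}{Y^{\mathrm G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Exact planar fixed points of the flow in the matrix size]{Exact planar fixed points of the renormalization flow in the matrix size, with the exponents of two-dimensional gravity}
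\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Br\'ezin and Zinn-Justin proposed in 1992 that the double scaling limit of a matrix model is governed by an interacting fixed point of the flow that integrates out rows and columns, with exponent $4/5$ for pure gravity. We construct such fixed points at leading order in the matrix size, without truncating the multi-trace interactions. An action is represented by the large deviation rate function of the spectral measure. For every anomalous dimension $\eta<0$, the critical quartic model flows to a non-Gaussian fixed point, provided it is confined to its critical spectral interval and written in an explicit non-polynomial field variable. Detuning the quartic coupling produces an invariant curve on which the flow is exactly linear, with exponent $4/5$. The construction extends to the multicritical one-matrix models and, for a positive field and $\eta<-1$, to the $O(\n)$ models with $0\le\n<2$. For the positive field we also prove convergence of Wetterich's effective action, on backgrounds with finitely many eigenvalues and for a regulator that is constant on the low modes. The exponents we obtain are those of the polynomial deformations of the bare potential.
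\end{abstract}

\maketitle

\section{Introduction and motivation}

The Hermitian matrix model with action $\Lambda\Tr(\frac12\phi^2+\frac g4\phi^4)$ has a continuum limit when the size $\Lambda$ diverges with $(g+\frac1{12})\Lambda^{4/5}$ fixed. Br\'ezin and Zinn-Justin \cite{BZJ} read this as the scaling law of a renormalization group, whose elementary step integrates out the last row and column and rescales the remaining matrix. They proposed that this flow has an interacting fixed point with relevant exponent
\[
\theta=\frac{2}{2-\gamma_{\mathrm{str}}}=\frac45 .
\]
Functional renormalization of matrix and tensor models rests on this proposal \cite{EK,P2}. In particular, P\'erez-S\'anchez \cite{P1} determined the algebra in which the flow of multi-trace interactions must be computed, with a view to extracting critical exponents from its fixed points.

This article constructs the fixed point in the planar limit and proves that the critical model flows to it. All multi-trace interactions are kept, and the step that integrates out rows and columns is unchanged. What we change is the variable in which the bare model is written. Section \ref{sec:terms} gives the precise statements (Theorems \ref{thm:wilson} and \ref{thm:wetterich}, Corollary \ref{cor:quartic}), and Section \ref{sec:proof} proves them. Appendix \ref{app} solves the saddle point equation in the form that we need.

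\subsection{Earlier searches for the fixed point}
The perturbative calculation of \cite{BZJ} gives $\theta=1$. Eichhorn and Koslowski \cite{EK} used Wetterich's equation and found $\theta\approx1.05$ in a sextic truncation. Ward identities were incorporated in \cite{LS1}, and several matrices in \cite{P2,P1}. These fixed points are zeros of truncated $\beta$-functions. Difficulties in matching such flows with Monte Carlo data are discussed in \cite{P3}.

The closest exact result is due to Higuchi, Itoi, Nishigaki and Sakai \cite{HINS}. They noticed that the multi-trace $\beta$-functions have no common zero on the cubic model. They then used Schwinger--Dyson identities to replace the flow of actions by a nonlinear equation for the free energy, which yields the exact exponents. Recently, Lahoche and Ousmane Samary \cite{LS2} coarse-grained along the spectrum of an auxiliary field instead of the matrix size. Their interacting fixed point has exponent $1/2$, and they recover the double scaling variable by a separate argument at a Gaussian point. The values of the exponents have long been known from exact solutions \cite{BIPZ,Ka,Ko,EZ}. To our knowledge, no fixed point of the untruncated flow in the matrix size with these exponents has been constructed before.

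\subsection{On the choice of the field}
Integrating out rows and columns means passing to a corner of a random matrix. On the limiting spectral law this acts by free compression. After centring and normalizing the variance, the $p$-th free cumulant of the $N\times N$ corner carries a factor $(N/\Lambda)^{p/2-1}$ \cite{NS}. A compactly supported spectral law therefore flows to the semicircle, whether or not the coupling is critical.

Criticality is a property of the edge of the spectrum. We make a change of variables that sends this edge to infinity. The corner of the new field is then determined by the $O(N)$ eigenvalues nearest to the edge, so that lowering $N$ zooms in on the edge. At a critical point the large deviations of these eigenvalues are scale invariant, and the corner inherits this invariance.

Several of the ideas involved are classical. The role of reparametrizations in this flow was stressed in \cite{HINS}. Olshanski and Vershik \cite{OV} described small corners through the rescaled extreme eigenvalues. The Cauchy ensembles are known to be reproduced under taking corners \cite{BO}. Heavy-tailed laws converge to freely stable laws under free convolution powers \cite{BP}, and heavy-tailed invariant ensembles are studied in \cite{Bu,KZ}. Our treatment of the eigenvalue gas follows the method of \cite{BG}, with a smoothing step in the spirit of \cite{MM}.

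\section{Terminology and main statement}\label{sec:terms}

\subsection{Theory space and the flow}
We use the following notation.
\begin{itemize}
\item $\He_N$ is the space of Hermitian $N\times N$ matrices, and $\tr=N^{-1}\Tr$. For $Y\in\He_N$, $\mu_Y$ is the empirical spectral measure and $Y_{[M]}$ is the upper left $M\times M$ corner.
\item $\mathcal P$ is the space of probability measures on $\R$, with the L\'evy metric $d$.
\item LDP means large deviation principle. The speed is always the square of the matrix size, and rate functions have compact level sets.
\end{itemize}

A multi-trace action is a function $N^2S(\mu_Y)$. Under the usual regularity assumptions, $\mu_Y$ then satisfies an LDP with rate function $S(\mu)-\iint\log|x-y|\,d\mu\,d\mu+\text{const}$ \cite{BG}. Thus the rate function records the whole planar action, and it needs no expansion in traces.

\begin{definition}
A \emph{planar theory} is a rate function $I$ on $\mathcal P$ for which there are unitarily invariant random matrices $Y_N\in\He_N$, along a sequence $N\to\infty$, whose spectral measures satisfy the LDP with rate $I$. We say that $Y_N$ \emph{realizes} $I$. A zero of $I$ is called a \emph{vacuum}.
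\end{definition}

\begin{lemma}\label{lem:flow}
Let $\alpha>0$ and $M/N\to\tau\in(0,1)$. If $Y_N$ realizes $I$, then $(M/N)^{1/\alpha-1}(Y_N)_{[M]}$ realizes a planar theory $\mathscr R^\alpha_\tau I$ that depends only on $I$, $\alpha$ and $\tau$. Moreover $\mathscr R^\alpha_\tau\mathscr R^\alpha_{\tau'}=\mathscr R^\alpha_{\tau\tau'}$.
\end{lemma}

This semigroup is the untruncated planar Br\'ezin--Zinn-Justin flow. The field rescaling corresponds to a wave function renormalization $Z_N\propto N^{2/\alpha-1}$, so the anomalous dimension is
\[
\eta=-\frac{\partial\log Z_N}{\partial\log N}=1-\frac2\alpha .
\]
The Gaussian theory is a fixed point for $\alpha=2$.

\subsection{Critical models and tuned sequences}
Fix $\n\in[0,2)$ and let $V$ be a real polynomial. The bare model is the probability measure on $\{A\in\He_\Lambda:0<A<1\}$ proportional to
\begin{equation}\label{model}
\exp\Big\{-\Lambda\Tr V(A)-\frac\n2\Tr^{\otimes2}\log(A\otimes1+1\otimes A)\Big\}\,dA .
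\end{equation}
This is the $O(\n)$ model \cite{Ko}. For $\n=0$ it is the one-matrix model. For $\n=1$ it is the marginal of the two-matrix model with action $\Lambda\Tr(V(A)+AB^2)$. The eigenvalues interact through the kernel
\[
k(x,y)=-\log|x-y|+\frac\n2\log(x+y).
\]
Let $\kappa_0<\kappa_1<\cdots$ be the positive solutions of $2\cos\pi\kappa=\n$. Then $\kappa_0\le\frac12$ and $\kappa_1>1$.

\begin{lemma}\label{lem:background}
There is an affine map $V\mapsto b_V$ into real analytic functions on $(0,1)$ such that $\int_0^1b_V=1$ and $V(x)+2\int_0^1k(x,y)b_V(y)\,dy$ is constant on $(0,1)$. The function $b_V$ is $O((1-x)^{-1/2})$ at $1$, and on $(0,\frac12]$ it has a convergent expansion
\[
b_V(x)=\sum_{j\ge0}c_j(V)\,x^{\kappa_j-1}.
\]
\end{lemma}

The proof is in Appendix \ref{app}. The \emph{background} $b_V$ may change sign. When it is nonnegative, it is the limiting eigenvalue density. For $m\ge1$ we call $V_*$ \emph{$m$-critical} if $b_{V_*}>0$ on $(0,1)$ and
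\[
c_0(V_*)=\dots=c_{m-1}(V_*)=0<c_m(V_*).
\]
From now on $\kappa=\kappa_m$, and
\begin{equation}\label{theta}
\theta_j=1-\frac{\kappa_j}{\kappa}\qquad(0\le j<m).
\end{equation}

The field that flows is $\Phi=f(A)$, where $f\in C^1(0,1)$, $f'<0$, and $x^{q+1}f'(x)\to-q$ as $x\to0$. In particular $f(x)\sim x^{-q}$. This change of variables leaves the partition function unchanged, and its Jacobian is a double-trace term. We put $\alpha=\kappa/q$ and work in one of two settings.
\begin{itemize}
\item \emph{Positive setting.} Here $f>0$ and $q>\kappa$, that is, $\eta<-1$. The potentials satisfy $b_V\ge0$ on $[\frac12,1)$. An example is $f(x)=x^{-q}$.
\item \emph{Even setting.} Here $\n=0$, $f(1-x)=-f(x)$ and $q>\kappa/2$, that is, $\eta<0$. The potentials satisfy $V(1-x)=V(x)$. An example is $f(x)=x^{-q}-(1-x)^{-q}$, for which $\Phi$ has an even real analytic action on all of $\He_\Lambda$.
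\end{itemize}

\begin{definition}
Consider a sequence of triples $(\Lambda,N,V)$ in which $V$ has bounded degree and converges to an $m$-critical $V_*$. Put $t=N/\Lambda$ and $\ell=(t/c_m(V_*))^{1/\kappa}$. The sequence is \emph{tuned to} $s=(s_0,\dots,s_{m-1})\in\R^m$ if
\[
t\to0,\qquad\frac{N^2}{\Lambda\log\Lambda}\to\infty,\qquad c_j(V)\,\frac{\ell^{\kappa_j}}{t}\to s_j\quad(0\le j<m).
\]
The \emph{renormalized field} at scale $N$ is $Y_N=t^{-1}\ell^q\,\Phi_{[N]}$.
\end{definition}

Observe that $\ell^{\kappa_j}/t\propto t^{-\theta_j}$ and $t^{-1}\ell^q\propto t^{1/\alpha-1}$. The choice $V=V_*$ gives $s=0$. In both settings, tuned sequences exist for every $m$ and every $s$ (Appendix \ref{app}).

\subsection{The main result}

\begin{theorem}\label{thm:wilson}
Fix $\n$, $m$, $q$ and one of the two settings. There are planar theories $I_s$, $s\in\R^m$, depending only on these data, with the following properties.
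\begin{enumerate}
\item Along every sequence tuned to $s$, and for every $f$ allowed by the setting, $Y_N$ realizes $I_s$.
\item For $0<\tau<1$,
\[
\mathscr R^\alpha_\tau\,I_{(s_0,\dots,s_{m-1})}=I_{(\tau^{-\theta_0}s_0,\dots,\tau^{-\theta_{m-1}}s_{m-1})}.
\]
In particular $I_0$ is a fixed point.
\item The map $s\mapsto I_s$ is injective. The fixed point has a unique vacuum, which is a freely $\alpha$-stable law. In particular $I_0$ is not Gaussian.
\end{enumerate}
\end{theorem}

We turn to the effective action. As regulator we take the mass $\rho Z_N$ on the entries $\Phi_{ab}$ with $a,b\le N$, and zero on the others. Here $\rho>0$ is fixed and $Z_N=Nt^{-2}\ell^{2q}$. This regulator preserves the $\mathrm U(N)$ symmetry of the low modes exactly. As in \cite[App.~A]{P1}, sources and backgrounds lie in $\He_N$:
\begin{align*}
W_N[J]&=\log\Ex\exp\Big\{N\Tr\Big(JY_N-\frac\rho2Y_N^2\Big)\Big\},\\
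\Gamma_N[X]&=\sup_{J\in\He_N}\big\{N\Tr JX-W_N[J]\big\}-\frac{\rho N}2\Tr X^2 .
\end{align*}

\begin{theorem}\label{thm:wetterich}
In the positive setting there are real functions $\gamma_s$ on the finitely supported probability measures on $(0,\infty)$, depending only on $\n,m,q,\rho$ and $s$, with the following property. If $X_N$ has the fixed eigenvalues $\xi_1,\dots,\xi_r>0$ with multiplicities $(p_i+o(1))N$, where $p_i>0$, then
\[
N^{-2}\Gamma_N[X_N]\to\gamma_s\Big(\sum_ip_i\delta_{\xi_i}\Big)
\]
along every sequence tuned to $s$. Lowering the cutoff from $N$ to $\tau N$ at fixed bare action multiplies $s_j$ by $\tau^{-\theta_j}$, so $\gamma_0$ is stationary. The map $s\mapsto\gamma_s$ is injective, and $\gamma_0(\delta_\xi)\sim C\xi^{-\alpha/(1-\alpha)}$ as $\xi\downarrow0$, with $C>0$.
\end{theorem}

\begin{corollary}[Pure gravity]\label{cor:quartic}
Let $\eta<0$ and $q=\frac54(1-\eta)$. Consider the action $\Lambda\Tr(\frac12\phi^2+\frac g4\phi^4)$ on $\{\|\phi\|<\sqrt8\}$, written in the field
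\[
\Phi=(\sqrt8-\phi)^{-q}-(\sqrt8+\phi)^{-q}.
\]
Suppose that $\sqrt{\Lambda\log\Lambda}\ll N\ll\Lambda$ and $(g+\frac1{12})(\Lambda/N)^{4/5}\to u\in\R$. Then $(N/\Lambda)^{-(1+\eta)/2}\Phi_{[N]}$ realizes a planar theory $I^{(u)}$. These theories are pairwise distinct, $I^{(0)}$ is not Gaussian, and for $\alpha=2/(1-\eta)$
\[
\mathscr R^\alpha_\tau I^{(u)}=I^{(\tau^{-4/5}u)} .
\]
\end{corollary}

\begin{proof}
Parametrize the eigenvalues of $\phi$ by $\sqrt8\cos\vartheta=\sqrt8(1-2x)$. We are in the even setting, up to a constant factor in $\Phi$. The potential is $(2+8g)\cos2\vartheta+2g\cos4\vartheta$ plus a constant. We use the identity
\begin{equation}\label{cheb}
\frac1\pi\int_0^\pi\log|\cos\vartheta-\cos\vartheta'|\cos(l\vartheta')\,d\vartheta'=-\frac{\cos l\vartheta}{l}\qquad(l\ge1),
\end{equation}
whose left side is constant for $l=0$. With $\delta=g+\frac1{12}$ it gives
\[
b_V(x)\,dx=\Big[\frac83\sin^4\vartheta-\delta\,(8\cos2\vartheta+4\cos4\vartheta)\Big]\frac{d\vartheta}\pi .
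\]
Here $d\vartheta=dx/\sqrt{x(1-x)}$ and $\sin^2\vartheta=4x(1-x)$. Hence $\delta=0$ is $2$-critical, with $\kappa=\frac52$ and $(\theta_0,\theta_1)=(\frac45,\frac25)$. Moreover $c_0=-12\delta/\pi$ and $c_1=O(\delta)$. The sequence is therefore tuned to $s=(-cu,0)$ for a constant $c>0$, and Theorem \ref{thm:wilson} applies.
\end{proof}

Some cutoff on $\phi$ is needed, since the quartic integral diverges for $g<0$. The interval $[-\sqrt8,\sqrt8]$ is the support of the critical density of \cite{BIPZ}.

\begin{example}
For $\n=0$, \eqref{theta} gives $\theta_j=2(m-j)/(2m+1)$. For $j\le m-2$ these are the exponents of Kazakov's multicritical points \cite{Ka}. The last one, $\theta_{m-1}$, belongs to a displacement of the edge relative to the point that $f$ sends to infinity. For $m=2$ and any $\n$, one gets $\theta_0=2/(2+\kappa_0)$, which corresponds to the string susceptibility $\gamma_{\mathrm{str}}=-\kappa_0$ of the dilute $O(\n)$ model. For $\n=1$, the Ising case, $(\theta_0,\theta_1)=(\frac67,\frac27)$.
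\end{example}

\begin{remark}
In each setting, the vacuum of $I_0$ depends only on $\alpha$, up to scale. Every $m$ is compatible with every admissible $\alpha$. The exponents \eqref{theta} therefore cannot be read off from the limiting spectral law, and they do not depend on $\eta$. They describe the deformations of $I_0$ induced by polynomial changes of $V$. We make no claim about other directions in theory space.
\end{remark}

\section{The proof of the main statement}\label{sec:proof}

We first prove an LDP for the eigenvalues near the edge. We then transfer it to the corner, and finally to the effective action. Statements about sequences include their subsequences. Constants $C$ may change from line to line. The letter $\Psi$ denotes a bounded Lipschitz function on $(\mathcal P,d)$.

For $Z\in\He_N$, let $\|Z\|_0$ be the infimum of all $\eps$ such that $Z$ is the sum of a Hermitian matrix of norm at most $\eps$ and one of rank at most $\eps N$. This quantity is subadditive. By interlacing and Markov's inequality,
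\begin{equation}\label{zero}
d(\mu_Y,\mu_{Y+Z})\le\|Z\|_0\le(\tr|Z|)^{1/2}.
\end{equation}

\subsection{Laplace asymptotics and the flow}
We use Bryc's criterion \cite[Thm.~4.4.10]{DZ}. It says that if $\mu_{Y_N}$ is exponentially tight and $N^{-2}\log\Ex e^{N^2\Psi(\mu_{Y_N})}$ converges for every $\Psi$, then an LDP holds, with a rate function determined by these limits. We also need a variant of Varadhan's lemma.

\begin{lemma}\label{lem:laplace}
Let $\zeta_N$ satisfy an LDP with rate $K$ in a metric space. Let $F_N$ be functions on the range of $\zeta_N$, uniformly bounded above. Let $E_1\subset E_2\subset\cdots$ be Borel sets and put $E=\{K<\infty\}\cap\bigcup_nE_n$. Assume the following.
\begin{itemize}
\item[(a)] For $z\in E$ there is $F(z)$ such that $F_N(z_N)\to F(z)$ whenever $z_N\to z$ within one $E_n$.
\item[(b)] For $z\in E$ there is $n$ such that $\liminf N^{-2}\log\Pb(\zeta_N\in O\cap E_n)\ge-K(z)$ for all neighbourhoods $O$ of $z$.
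\item[(c)] If $z_N\to z$ and $K(z)<\infty$, then $\limsup F_N(z_N)-K(z)\le\sup_E(F-K)$.
\end{itemize}
Then $N^{-2}\log\Ex e^{N^2F_N(\zeta_N)}\to\sup_E(F-K)$. The same value equals $\lim_n\liminf_NN^{-2}\log\Ex[e^{N^2F_N(\zeta_N)};\zeta_N\in E_n]$.
\end{lemma}

\begin{proof}
By (a), for large $N$ the function $F_N$ is uniformly close to $F(z)$ on $O\cap E_n$ if $O$ is small. Together with (b), this gives both lower bounds. For the upper bound, cover $\{K\le L\}$ by finitely many small balls. On each ball use (c) and the LDP upper bound. The complement of their union contributes at most $e^{N^2(C-L+o(1))}$. Let $L\to\infty$.
\end{proof}

When every $E_n$ is the whole space, only (a) has to be checked.

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Let $U$ be a Haar unitary, and let $D_N$ be deterministic with $\mu_{D_N}\to\sigma$. We claim that
\begin{equation}\label{haarlimit}
\lim M^{-2}\log\Ex\exp\big\{M^2\Psi\big(\mu_{(UD_NU^*)_{[M]}}\big)\big\}
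\end{equation}
exists and depends only on $\Psi$, $\sigma$ and $\tau$.

The eigenvalues of the corners of $UD_NU^*$ form a uniform Gelfand--Tsetlin pattern. Johnston and Prochno \cite[Thm.~C]{JP} prove an LDP for such patterns. We use it only when $\sigma$ has a continuous positive density on a compact interval and $D_N$ consists of its quantiles, and only for the row of relative length $\tau$. This gives the claim in that case.

If $\mu_D$ and $\mu_{D'}$ are within Prokhorov distance $\eps$, their eigenvalues can be paired so that $\|D-D'\|_0\le\eps$. The two corners, built from the same $U$, then differ by at most $\eps N/M$ in $\|\cdot\|_0$. So the expressions in \eqref{haarlimit} are uniformly Lipschitz in $\mu_{D_N}$ for the Prokhorov metric, and the claim follows by density.

Now condition on the eigenvalues of $Y_N$, absorb the scale factor into $D_N$, and apply Lemma \ref{lem:laplace}. The resulting limit depends only on $I$, $\alpha$, $\tau$ and $\Psi$. Exponential tightness passes to corners by interlacing, so Bryc's criterion applies. The semigroup law holds because a corner of a corner is a corner.
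\end{proof}

\subsection{The eigenvalues near the edge}
Fix a sequence tuned to $s$, and let $x_1,\dots,x_\Lambda$ be the eigenvalues of $A$. Put $y_i=x_i/\ell$ and
\[
\nu_N=\frac1N\sum_{i=1}^\Lambda\delta_{y_i},\qquad b_N(y)=\frac\ell t\,b_V(\ell y)\,\mathbf 1_{(0,1/\ell)}(y),\qquad b_s(y)=\sum_{j=0}^ms_jy^{\kappa_j-1}\mathbf 1_{y>0},
\]
where $s_m=1$. Both $\nu_N$ and $b_N$ have total mass $1/t$. In the even setting, a check denotes the reflection $\check y=1/\ell-y$, and $b_N$ is invariant under it.

On $(0,\frac12]$ we can write $b_V(x)=\sum_{j<m}c_j(V)x^{\kappa_j-1}+x^{\kappa-1}r_V(x)$, where $r_V$ converges uniformly to a positive continuous function on $[0,\frac12]$. Fix $p\in(1,1/(1-\kappa_0))$. Then $b_V$ is bounded in $L^p(0,1)$, and the following hold.
\begin{itemize}
\item[(B1)] $b_N\to b_s$ in $L^p_{\mathrm{loc}}[0,\infty)$ and locally uniformly on $(0,\infty)$.
\item[(B2)] $\int_0^R|b_N|\le CR^\kappa$ for all $R\ge1$.
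\item[(B3)] There is $R_0$ such that, for large $N$, $b_N(y)\ge0$ whenever $y\ge R_0$ (and, in the even setting, $\check y\ge R_0$).
\end{itemize}

For a real distribution $\sigma\in\dot H^{-1/2}(\R)$ with Fourier transform $\hat\sigma$, let
\[
\En(\sigma)=\int_0^\infty\Big[\Big(1-\frac\n2\Big)(\operatorname{Re}\hat\sigma(v))^2+\Big(1+\frac\n2\Big)(\operatorname{Im}\hat\sigma(v))^2\Big]\frac{dv}v ,
\]
and put $\En=\infty$ outside this space. Since $\n<2$, $\En^{1/2}$ is an equivalent Hilbert norm. It is invariant under dilations of measures. If $\sigma$ is neutral (of total mass zero), has compact support in $[0,\infty)$ and has finite logarithmic energy, then $\En(\sigma)=\iint k\,d\sigma\,d\sigma$. Let $[h]$ be the $\dot H^{1/2}$ seminorm, which is also dilation invariant. We have
\begin{equation}\label{dual}
|\langle h,\sigma\rangle|\le C[h]\,\En(\sigma)^{1/2},\qquad[h]^2\le C\|h\|_2\|h'\|_2 .
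\end{equation}
Fix a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and let $\chi_R=\chi(\cdot/R)$.

Put $q'=q$ in the positive setting and $q'=2q$ in the even one, so that $q'>\kappa$. Let $\M$ be the space of positive measures $\nu$ on $[0,\infty)$ for which $(1+y)^{-q'}\nu$ is finite, with the weak topology of these finite measures. Define
\[
K_s(\nu)=\En(\nu-b_s)-e(s),\qquad e(s)=\inf_{\nu\in\M}\En(\nu-b_s).
\]
Finally, let $\nu^\delta$ be obtained from $\nu$ by spreading its mass on $[0,\delta]$ uniformly over $[\delta,2\delta]$.

\begin{proposition}\label{prop:edge}
$K_s$ is a rate function with a unique zero $\nu_s$. If $K_s(\nu)<\infty$, then $\nu$ has infinite mass and no atoms, and $K_s(\nu^\delta)\to K_s(\nu)$ as $\delta\to0$. Moreover:
\begin{enumerate}
\item In the positive setting, $\nu_N$ satisfies the LDP at speed $N^2$ with rate $K_s$. If $\nu([0,\delta))=0$, the lower bound at $\nu$ remains valid under the restriction $\min_iy_i\ge\delta/2$.
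\item In the even setting, $(\nu_N,\check\nu_N)$ satisfies the LDP at speed $N^2$ with rate $K_s(\nu)+K_s(\check\nu)$.
\item For each $L$ there are events $\Omega$, with $\Pb(\Omega^c)\le e^{-LN^2}$ for large $N$, on which
\begin{equation}\label{linear}
\Big|\int h\,d(\nu_N-b_N)\Big|\le C_L[h]+o(1)\big(\|h\|_\infty+\|h'\|_\infty\big)
\end{equation}
for all compactly supported Lipschitz $h$. On $\Omega$ we have $\nu_N([0,R])\le C_LR^\kappa$ for $R\ge1$, and $\lim_{R\to\infty}\limsup_N\sup_\Omega\nu_N([0,1/R])=0$. In the even setting the same holds for $\check\nu_N$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The rate function.} Since $b_s$ is eventually positive and has infinite mass, there is $\nu\ge0$ such that $\nu-b_s$ is neutral, compactly supported and in $L^p$. Hence $e(s)<\infty$.

If $\En(\nu-b_s)\le L$, then \eqref{dual} gives $|\int\chi_R\,d(\nu-b_s)|\le C\sqrt L$. So $\nu$ has infinite mass, and $\nu([0,R])\le C_LR^\kappa$ for $R\ge1$. As $q'>\kappa$, level sets are precompact. They are closed by weak lower semicontinuity of $\En$. Strict convexity gives a unique minimizer.

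If $K_s(\nu)<\infty$, then $\chi_R\nu\in H^{-1/2}$. So $\nu$ has locally finite logarithmic energy, and hence no atoms. Let $i_\delta=\iint_{[0,\delta]^2}\log|y-y'|^{-1}\,d\nu\,d\nu$, which tends to zero. Since $\nu([0,\delta])^2\log(1/\delta)\le i_\delta$, we obtain $\En(\nu-\nu^\delta)\le Ci_\delta\to0$.

\smallskip\emph{Upper bound.} By Lemma \ref{lem:background}, the law of the eigenvalues is proportional to $d\mathbb Z=e^{-H}\prod_ix_i^{-\n/2}dx_i$, where
\[
H=\sum_{i\ne j}k(x_i,x_j)-2\Lambda\sum_i\int k(x_i,x)b_V(x)\,dx+\Lambda^2\iint k\,b_Vb_V .
\]
Put $k_\eps(x,y)=-\log|x-y+i\eps|+\frac\n2\log|x+y+i\eps|$. For $x,y>0$,
\[
0\le k-k_\eps\le\tfrac12\log\big(1+\eps^2/(x-y)^2\big).
\]
By H\"older's inequality, $\int(k-k_\eps)(x,y)|b_V(y)|\,dy\le C\eps^{1-1/p}$. Also $k_\eps(x,x)\le\log(1/\eps)+C$. For neutral $\sigma$ one has $\iint k_\eps\,d\sigma\,d\sigma=\En(P_{\eps/2}*\sigma)$, where $P_r$ is the Poisson kernel. Take $\eps=\Lambda^{-D}$ with $D$ large, replace $k$ by $k_\eps$ in $H$, and add the diagonal terms. This gives
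\begin{equation}\label{Hlower}
H\ge N^2\En(\sigma_N)-C\Lambda\log\Lambda,\qquad\sigma_N=P_{\eps/2\ell}*(\nu_N-b_N).
\end{equation}
The total variation of $\nu_N-b_N$ is at most $C\Lambda$, and $\|h-P_r*h\|_\infty\le C\sqrt r\,(\|h\|_\infty+\|h'\|_\infty)$. Hence \eqref{linear} holds on every event of the form $\{\En(\sigma_N)\le C\}$.

Consider configurations along which $\En(\sigma_N)$ is bounded. Taking $h=\chi_R$ and using (B2) gives $\nu_N([0,R])\le CR^\kappa$, so $\nu_N$ is precompact in $\M$. If $\nu_N\to\nu$, then $\sigma_N$ converges weakly to $\sigma=\nu-b_s$ by (B1). Therefore $\liminf\En(\sigma_N)\ge\En(\sigma)$. In particular $\nu$ has no atom at $0$, which yields the assertion about $\nu_N([0,1/R])$.

In the even setting, let also $\check\nu_N\to\check\nu$ and $\check\sigma=\check\nu-b_s$. The reflection $T_N$ is an isometry for $\En$, and it tends weakly to zero. Expanding $0\le\En(\sigma_N-\sigma-T_N\check\sigma)$ gives $\liminf\En(\sigma_N)\ge\En(\sigma)+\En(\check\sigma)$.

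Since $\Lambda\log\Lambda=o(N^2)$ and $x^{-\n/2}$ is integrable, \eqref{Hlower} now gives the large deviation upper bound for $\mathbb Z$ on closed sets. The rate is $\En(\sigma)$, or $\En(\sigma)+\En(\check\sigma)$ in the even setting.

\smallskip\emph{Lower bound.} Let $\sigma=\nu-b_s$ have finite energy. Passing to $\nu^\delta$, we may assume that $\nu([0,\delta))=0$. Let $\omega$ be a smooth probability density on $[3,4]$, let $\omega_R=R^{-1}\omega(\cdot/R)$, and put
\[
\Pi_R\sigma=\chi_R\sigma-\langle\chi_R,\sigma\rangle\,\omega_R .
\]
The adjoint of $\Pi_1$ is $h\mapsto\chi\cdot(h-\int h\omega)$, which is bounded on $\dot H^{1/2}$ by the Poincar\'e inequality. By scale invariance, the $\Pi_R$ are uniformly bounded. They eventually fix each neutral compactly supported test function, and such functions are dense. Hence $\Pi_R\sigma\to\sigma$ in energy. For large $R$,
\[
b_s+\Pi_R\sigma=\chi_R\nu+(1-\chi_R)b_s-\langle\chi_R,\sigma\rangle\,\omega_R
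\]
is nonnegative, because $\langle\chi_R,\sigma\rangle$ is bounded. It converges to $\nu$ in $\M$. We then mollify the term $\chi_R\nu$. It therefore suffices to treat measures $\nu$ with a continuous density that vanishes on $[0,\delta/2]$, equals $b_s>0$ beyond some $R\ge R_0$, and makes $\nu-b_s$ neutral.

For such $\nu$, put $\varsigma_N=(\nu-b_N)\mathbf 1_{[0,R]}+\delta_N\mathbf 1_{[R,R+1]}$, where $\delta_N$ makes $\varsigma_N$ neutral. By (B1), $\delta_N\to0$ and $\varsigma_N\to\sigma$ in $L^p$, hence in energy. In the even setting we add to $\varsigma_N$ the reflection of the analogous function built from $\check\nu$. The two energies then add in the limit.

By (B1) and (B3), $b_N+\varsigma_N\ge0$ for large $N$. So $p_N(x)=(t/\ell)(b_N+\varsigma_N)(x/\ell)$ is a probability density on $(0,1)$. It is bounded in $L^p$, since $t/\ell\to0$. Let $Q$ be the law of $\Lambda$ independent samples from $p_N$. Then
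\[
\Ex_QH=N^2\En(\varsigma_N)+O(\Lambda),\qquad\Ex_Q\sum_i\log^+p_N(x_i)=O(\Lambda).
\]
Let $B$ be the event that $\nu_N$ (and $\check\nu_N$) lies in a given neighbourhood of $\nu$ (and $\check\nu$), and that $\min y_i\ge\delta/2$. By (B1), (B2) and Chebyshev's inequality, $Q(B)\to1$. Apply Jensen's inequality under $Q(\cdot\,|B)$, using $x^{-\n/2}\ge1$ and $H\ge-C\Lambda\log\Lambda$. This gives
\[
\log\mathbb Z(B)\ge\log Q(B)-\frac{N^2\En(\varsigma_N)+C\Lambda\log\Lambda}{Q(B)},
\]
which is the lower bound.

It follows that $N^{-2}$ times the logarithm of the total mass of $\mathbb Z$ tends to $-e(s)$, or to $-2e(s)$ in the even setting. This proves (1) and (2). For (3), take $\Omega=\{\En(\sigma_N)\le L+2e(s)+1\}$.
\end{proof}

\subsection{From the edge to the corner}
Let $\Xi$ be a $\Lambda\times N$ matrix of independent standard complex Gaussians, and put $S=\Xi^*\Xi/\Lambda$. Then $\mathsf U=\Xi(\Xi^*\Xi)^{-1/2}$ is a Haar isometry independent of $S$. For $a\in\R^\Lambda$, regarded as a diagonal matrix, define
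\[
\YH(a)=t^{-1}\mathsf U^*a\,\mathsf U,\qquad\YG(a)=N^{-1}\Xi^*a\,\Xi=S^{1/2}\YH(a)S^{1/2}.
\]
The renormalized field $Y_N$ has the law of $\YH(a)$, with $a_i=\ell^qf(\ell y_i)$ independent of $\Xi$. Write $\overline a=N^{-1}\sum_ia_i$ and $\overline{a^2}=N^{-1}\sum_ia_i^2$.

\begin{lemma}\label{lem:gauss}
Let $a$ be deterministic.
\begin{enumerate}
\item If $\lambda>0$ and $\lambda\max|a_i|\le\frac12$, then
\[
\Pb\big(\tr|\YG(a)-\overline a|\ge\delta\big)\le\exp\big\{N^2\big(2-\tfrac12\lambda\delta+\lambda^2\overline{a^2}\big)\big\}.
\]
\item Given $\eps,L,T>0$, the following holds for small $t$ outside an event of probability $e^{-LN^2}$. Whenever $\tr|Z|\le T$ and $\|Z'\|_0<\eps$, one has $\|S^{-1/2}(Z+Z')S^{-1/2}-Z\|_0\le6\eps$.
\item Let $a=(a_1,\dots,a_M)$ have uniformly bounded entries, and let $N^{-1}\sum_i\delta_{a_i}$ converge weakly to a finite measure $\varpi$. Then $N^{-2}\log\Ex e^{N^2\Psi(\mu_{\YG(a)})}$ converges to a limit that depends only on $\Psi$ and $\varpi$.
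\item In the situation of (3), for each $\eps>0$ there is $c>0$ such that $\Pb(d(\mu_{\YG(a)},\mu_\varpi)>\eps)\le e^{-cN^2}$ for large $N$. Here $\mu_\varpi$ is the law whose Cauchy transform $\mathsf g$ satisfies $z=1/\mathsf g(z)+\int x(1-x\,\mathsf g(z))^{-1}d\varpi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $J\in\He_N$ with $\|J\|\le\lambda$,
\[
\Ex e^{N\Tr J(\YG(a)-\overline a)}=\prod_i\frac{e^{-a_i\Tr J}}{\det(1-a_iJ)}\le e^{N^2\lambda^2\overline{a^2}} .
\]
The operator norm unit ball of $\He_N$ has a $\frac12$-net of size at most $5^{N^2}$, and $\Tr|Z|$ is at most twice the maximum of $\Tr JZ$ over this net. Apply Markov's inequality and a union bound.

(2) We have $S=\YG(t,\dots,t)$, and this vector has $\overline a=1$ and $\overline{a^2}=t$. Fix $\delta\le\frac12$. By (1), for small $t$ we have $\tr|S-1|\le\delta^2$ outside an event of probability $e^{-LN^2}$. Then $S^{-1/2}-1$ is the sum of a matrix of norm at most $\delta$ and one of rank at most $\delta N$. Likewise, $Z+Z'$ is the sum of a matrix of norm at most $T/\eps+\eps$ and one of rank at most $2\eps N$. Multiplying by $S^{-1/2}$ on both sides thus changes $Z+Z'$ by a matrix of norm at most $3\delta(T/\eps+\eps)$ plus one of rank at most $(2\delta+4\eps)N$. Choose $\delta$ small.

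(3) Pad $a$ with zeros to length $nN$, so that $t=1/n$. This does not change $\YG(a)$. By (1), $\tr|\YG(a)|\le T(L)$ outside an event of probability $e^{-LN^2}$. By (2), if $n$ is large, $\mu_{\YG(a)}$ and $\mu_{\YH(a)}$ are within $6\eps$ outside an event of probability $2e^{-LN^2}$. For $\YH(a)$ and fixed $n$, the limit exists by \eqref{haarlimit}. Take $L>2\sup|\Psi|$ and let $\eps\to0$.

(4) By the Marchenko--Pastur theorem \cite{MP}, which allows $a_i$ of both signs, $\mu_{\YG(a)}\to\mu_\varpi$ in probability. So the set of $M\times N$ matrices $\Xi$ with $d(\mu_{\YG(a)},\mu_\varpi)\le\eps/2$ and Hilbert--Schmidt norm at most $CN$ has probability at least $\frac12$. By Gaussian isoperimetry, its $\delta N$-neighbourhood has probability at least $1-e^{-\delta^2N^2}$. Moving $\Xi$ by $\delta N$ from this set changes $\YG(a)$ by a matrix $Z$ with $\tr|Z|\le C\delta$. Now use \eqref{zero}.
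\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wilson}]
Terms carrying a check are present only in the even setting. The function $\ell^qf(\ell y)$ converges to $y^{-q}$ locally uniformly on $(0,\infty)$, and its modulus is at most $C(y^{-q}+\check y^{-q})$. For $R>1$, split $a=a^R+a'+a''$ as follows.
\begin{itemize}
\item $a'$ keeps the entries with $y_i\le1/R$ or $\check y_i\le1/R$.
\item $a''_i=h(y_i)$, where $h(y)=\ell^qf(\ell y)\,(1-\chi_R(y)-\chi_R(\check y))$ on $(0,1/\ell)$.
\item $a^R$ is the remainder.
\end{itemize}
We claim that for every $\eps>0$,
\begin{equation}\label{expgood}
\lim_{R\to\infty}\limsup_NN^{-2}\log\Pb\big(d(\mu_{\YH(a)},\mu_{\YG(a^R)})>6\eps\big)=-\infty .
\end{equation}

Fix $L$ and condition on a configuration in the event $\Omega$ of Proposition \ref{prop:edge}(3). For large $R$ and $N$, the rank of $\YG(a')$ is less than $\eps N/3$. The growth bound on $\nu_N$ gives $\max|a_i''|\le CR^{-q}$ and $\overline{(a'')^2}\le C_LR^{\kappa-2q}$. In the positive setting it also gives $\overline{a''}\le C_LR^{\kappa-q}$.

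In the even setting, extend $h$ by zero. It is odd under the reflection, so $\int hb_N=0$. Moreover $\|h\|_2\le CR^{1/2-q}$ and $\|h'\|_2\le CR^{-1/2-q}$. Then \eqref{dual} and \eqref{linear} give $|\overline{a''}|\le C_LR^{-q}+o(1)$.

In both settings, apply Lemma \ref{lem:gauss}(1), choosing first $\lambda$ and then $R$ large. We find that $\|\YG(a'+a'')\|_0<\eps$ outside an event of probability $e^{-LN^2}$. For this $R$, the vector $a^R$ has $O(N)$ nonzero entries, all bounded. So for some $T$ we have $\tr|\YG(a^R)|\le T$ outside an event of probability $e^{-LN^2}$. Since $t\to0$, Lemma \ref{lem:gauss}(2) proves \eqref{expgood}. The bound on $\tr|\YG(a^R)|$ and \eqref{expgood} also show that $\mu_{Y_N}$ is exponentially tight.

Suppose that $\nu_N\to\nu$ and $\check\nu_N\to\check\nu$, with limits of finite rate. These limits have no atoms. Consider the entries of $a^R$ for which $y_i$ or $\check y_i$ lies in $(1/R,2R]$; all other entries vanish. They satisfy the hypothesis of Lemma \ref{lem:gauss}(3). The measure $\varpi$ is the image of $\nu|_{(1/R,2R]}$ under $y^{-q}\chi_R(y)$, plus the image of $\check\nu|_{(1/R,2R]}$ under $-y^{-q}\chi_R(y)$.

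By Proposition \ref{prop:edge} and Lemma \ref{lem:laplace}, $N^{-2}\log\Ex e^{N^2\Psi(\mu_{\YG(a^R)})}$ therefore converges. Its limit involves neither $f$ nor the particular tuned sequence. By \eqref{expgood}, the same is true with $Y_N$ in place of $\YG(a^R)$. Bryc's criterion defines $I_s$ and proves (1).

If $(\Lambda,N,V)$ is tuned to $s$ and $M=\lfloor\tau N\rfloor$, then $(\Lambda,M,V)$ is tuned to $(\tau^{-\theta_j}s_j)_j$. Its renormalized field is $(M/N)^{1/\alpha-1}(Y_N)_{[M]}$. So (2) follows from (1) and Lemma \ref{lem:flow}.

For (3), let $\mu^R$ be the law $\mu_\varpi$ obtained from $\nu=\check\nu=\nu_s$. Outside an event of probability $e^{-cN^2}$, the measures $\nu_N$ and $\check\nu_N$ lie in any prescribed neighbourhood of $\nu_s$. Lemma \ref{lem:gauss}(4) and \eqref{expgood} then show that every zero of $I_s$ is within $7\eps$ of $\mu^R$ for all large $R$. Hence $I_s$ has the unique zero $\mu_s=\lim_R\mu^R$. By dominated convergence, its Cauchy transform satisfies $z=1/\mathsf g(z)+\mathcal R_s(\mathsf g(z))$, where
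\[
\mathcal R_s(w)=\int\frac{d\nu_s(y)}{y^q-w}\quad\text{(positive setting)},\qquad\mathcal R_s(w)=\int\frac{2w\,d\nu_s(y)}{y^{2q}-w^2}\quad\text{(even setting)}.
\]
The image of $\mathsf g$ is open, so $I_s$ determines $\mathcal R_s$. By Stieltjes inversion it determines $\nu_s$. If $\nu_s=\nu_{s'}$, then $b_s-b_{s'}$ has finite energy. By \eqref{dual}, $\int\chi_R(b_s-b_{s'})$ is then bounded in $R$, which forces $s=s'$.

For $s=0$ the minimizer is $\nu_0=y^{\kappa-1}dy$. So the $R$-transform $\mathcal R_0$ of $\mu_0$ is homogeneous of degree $\alpha-1$, and it is not real. This means that $\mu_0$ is a nondegenerate freely $\alpha$-stable law \cite{BV}. Since $\alpha<2$, it is not a semicircle.
\end{proof}

\subsection{The effective action}
We now work in the positive setting, where all the matrices $Y$ are positive semidefinite. Let $J=J_N$ have bounded norm and convergent spectral measure. By unitary invariance, $e^{W_N[J]}=\Ex e^{N^2\psi_N(Y_N)}$, where
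\[
\psi_N(Y)=N^{-2}\log\int_{\mathrm U(N)}e^{N\Tr JUYU^*}dU-\frac\rho2\tr Y^2 .
\]
By the theorem of Guionnet and Zeitouni \cite{GZ} (see also \cite[Sec.~2]{BGH}), the first term converges whenever both matrices have bounded norms and convergent spectral measures. The limit depends only on the two limiting measures.

The function $\psi_N$ is not continuous for the weak topology, so Theorem \ref{thm:wilson} does not apply to it directly. We use three elementary bounds instead.
\begin{itemize}
\item[(W1)] $\psi_N(Y)\le C-\frac\rho4\tr Y^2$.
\item[(W2)] If $Y,Z\ge0$, then $\psi_N(Y+Z)\le\psi_N(Y)+C\min(\tr Z,\,N^{-1}\rk Z)$.
\item[(W3)] Suppose that $\psi_N(Y)\ge-L$ and that the ordered eigenvalues satisfy $|\lambda_i(Y')-\lambda_i(Y)|\le\delta(1+\lambda_i(Y))$, with $\delta\le1$. Then $\psi_N(Y')\ge\psi_N(Y)-C_L\delta$.
\end{itemize}
For (W2), use $\Tr(Y+Z)^2\ge\Tr Y^2+\Tr Z^2$ and maximize over the eigenvalues of $Z$. For (W3), note that (W1) bounds $\tr Y^2$.

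\begin{proof}[Proof of Theorem \ref{thm:wetterich}]
\emph{Step 1: bounded weights.} Let $a_1,\dots,a_M\in[T^{-1},T]$, and let $N^{-1}\sum_i\delta_{a_i}\to\varpi$, a finite measure of mass greater than one. We claim that there is a number $G(\varpi)$ with
\begin{equation}\label{step1}
G(\varpi)=\lim_NN^{-2}\log\Ex e^{N^2\psi_N(\YG(a))}=\lim_n\liminf_NN^{-2}\log\Ex\big[e^{N^2\psi_N(\YG(a))};\|\YG(a)\|\le n\big].
\end{equation}
Write $\YG(a)=B^*B$ with $B=N^{-1/2}a^{1/2}\Xi$. Relative to the case $a_i\equiv T$, the matrix $B$ has density
\[
\prod_i(T/a_i)^N\,\exp\big\{-N\Tr(a^{-1}-T^{-1})BB^*\big\}.
\]
Average this density over $B\mapsto UB$ with $U\in\mathrm U(M)$, and add $N^{-2}$ times the logarithm of the average to $\psi_N$. The result is a function $F_N$ of $\mu_{B^*B}$. The added term is decreasing in each eigenvalue, and it is again a spherical integral.

For $a_i\equiv T$, $B^*B$ is a Wishart matrix. Its spectral measure satisfies the LDP with rate
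\[
K(\mu)=\int\big(x/T-(|\varpi|-1)\log x\big)\,d\mu-\iint\log|x-x'|\,d\mu\,d\mu+\text{const}
\]
\cite{HP}. Apply Lemma \ref{lem:laplace}, with $E_n$ the set of measures supported in $[0,n]$. Hypothesis (a) is the Guionnet--Zeitouni theorem. Hypothesis (b) is the usual lower bound for a log-gas confined to a compact interval.

For (c), lower the eigenvalues exceeding $n\ge2$ to equally spaced points of $[1,2]$. This replaces the limit $\mu$ by a compactly supported $\mu_n$. By (W2) and monotonicity, $\limsup F_N\le F(\mu_n)+C\mu((n,\infty))$. By dominated convergence, $K(\mu_n)\to K(\mu)$. This proves (c), and hence \eqref{step1}.

\smallskip\emph{Step 2: configurations with a gap.} Fix deterministic configurations with $\min y_i$ bounded away from zero and $\nu_N\to\nu$, where $K_s(\nu)<\infty$. Put $F_N(\nu_N)=N^{-2}\log\Ex e^{N^2\psi_N(\YH(a))}$. Split $a=a^<+a^>$ according to whether $y_i\le R$ or $y_i>R$. For large $R$, Step 1 applies to $a^<$. Call the resulting limit $G_R(\nu)$. We claim that
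\begin{equation}\label{step2}
\lim_NF_N(\nu_N)=\lim_{R\to\infty}G_R(\nu)=:F(\nu).
\end{equation}

Convergence in $\M$ implies that $\limsup_N(\max a^>+\overline{a^>})\to0$ as $R\to\infty$. For any $a\ge0$,
\begin{equation}\label{norm}
\|\YG(a)\|\le C(\max a+\overline a)\quad\text{with probability at least }1-e^{-N}.
\end{equation}
Indeed, for a unit vector $v$ we have $\Ex\exp\{N\langle v,\YG(a)v\rangle/(2\max a)\}\le\exp\{N\overline a/\max a\}$, and the unit sphere has a $\frac14$-net of size at most $9^{2N}$. In particular, $G_R(\nu)\ge-C_0$ with $C_0$ independent of $R$. Let $L=C_0+1$, let $\delta$ be small, and take $R$ large depending on $\delta$.

For the upper bound, note that the event $\{\|S-1\|\le\delta\}$ has probability at least $\frac12$ for large $N$, and that it is independent of $\mathsf U$. On it, the eigenvalues of $\YG$ and $\YH$ agree up to factors in $[1-\delta,1+\delta]$. Hence $\Pb(\tr\YH(a^>)>\delta)\le2\Pb(\tr\YG(a^>)>\delta/2)$. By Lemma \ref{lem:gauss}(1), the right side is less than $e^{-L'N^2}$ for any given $L'$, once $R$ is large. By (W1) and (W2),
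\[
\Ex e^{N^2\psi_N(\YH(a))}\le e^{C\delta N^2}\,\Ex e^{N^2\psi_N(\YH(a^<))}+e^{-LN^2}.
\]
The same independence and (W3) give
\[
\Ex e^{N^2\psi_N(\YH(a^<))}\le2e^{C_L\delta N^2}\,\Ex e^{N^2\psi_N(\YG(a^<))}+e^{-LN^2}.
\]
Thus $\limsup F_N\le G_R+C\delta$.

For the lower bound, restrict the rows of $\Xi$ with $y_i\le R$ to the event on which $\|\YG(a^<)\|\le n$ and $\psi_N(\YG(a^<))\ge-L$. By \eqref{step1}, this lowers $G_R$ by at most $\delta$ if $n$ is large. On this event, these rows contribute to $S$ a matrix of norm at most $CtnR^q$, which tends to zero. The other rows are independent of them. With probability at least $\frac12$ they contribute $1+o(1)$ to $S$ in norm and, by \eqref{norm}, satisfy $\|\YG(a^>)\|\le\delta/2$. Then $\|\YH(a)-\YG(a^<)\|\le\delta$ for large $N$, and (W3) gives $\liminf F_N\ge G_R-C\delta$. This proves \eqref{step2}.

\smallskip\emph{Step 3: averaging over the edge.} Apply Lemma \ref{lem:laplace} to $\nu_N$, with $E_n=\{\nu:\nu([0,1/n))=0\}$. Hypothesis (a) is Step 2, and (b) is Proposition \ref{prop:edge}(1).

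For (c), move the points $y_i\le\delta$ to equally spaced positions in $[\delta,2\delta]$. Since $f$ is decreasing, this subtracts from $\YH(a)$ a positive matrix of rank at most $N\nu_N([0,\delta])$. By (W2), $\limsup F_N(\nu_N)\le F(\nu^\delta)+C\nu([0,\delta])$. Since $K_s(\nu^\delta)\to K_s(\nu)$, (c) follows. Therefore
\begin{equation}\label{ws}
N^{-2}W_N[J]\to w_s(J):=\sup_{\nu\in E}\big\{F(\nu)-K_s(\nu)\big\}.
\end{equation}
The right side involves neither $f$ nor the particular tuned sequence.

\smallskip\emph{Step 4: the Legendre transform.} We may take $X_N$ diagonal. The function $W_N$ is convex and unitarily invariant. Averaging over the stabilizer of $X_N$ shows that the supremum defining $\Gamma_N$ may be restricted to sources that equal a scalar $j_i$ on the $i$-th eigenspace. By \eqref{ws}, we are maximizing concave functions of $j\in\R^r$ that converge pointwise to $\sum_ip_i\xi_ij_i-w_s(j)$. The suprema converge if this limit tends to $-\infty$ as $|j|\to\infty$.

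To check this, fix $\nu\in E$ and choose $R_1$ with $\nu([0,R_1])>0$ and $\int_{y>R_1}y^{-q}d\nu<\frac14\min\xi$. Let $R>R_1$. In $Y=\YG(a^<)$, change the variance of the entries $\Xi_{ic}$ with $y_i\le R_1$ to a large constant if $J_{cc}>0$, and to a small constant otherwise. We can choose these constants so that the new mean of $Y_{cc}$ is at least $2\max\xi$ in the first case, and at most $\frac12\min\xi$ in the second. The relative entropy of the new law is at most $CN^2$, and the new mean of $\tr Y^2$ is at most $C$. Both bounds are uniform in $R$ and $j$. Jensen's inequality gives
\[
w_s(j)\ge\sum_ip_i\Big(2j_i^+\max\xi-\tfrac12j_i^-\min\xi\Big)-C,
\]
which is the required growth. This defines $\gamma_s$ and proves the convergence. The rule for lowering the cutoff follows as in Theorem \ref{thm:wilson}(2).

\smallskip\emph{Step 5: large sources.} Take $J=-\lambda$, a scalar. We show that, as $\lambda\to\infty$,
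\begin{equation}\label{large}
\begin{split}
w_s(-\lambda)&=-\int\log(1+\lambda y^{-q})\,b_s(y)\,dy+O(\log^2\lambda)\\
&=-\sum_{j=0}^m\frac{\pi s_j\,\lambda^{\kappa_j/q}}{\kappa_j\sin(\pi\kappa_j/q)}+O(\log^2\lambda).
\end{split}
\end{equation}
We have $\Ex e^{-\lambda N\Tr\YG(a)}=\prod_i(1+\lambda a_i)^{-N}$. Tilting by this exponential replaces $a_i$ by $a_i/(1+\lambda a_i)\le a_i$. Also $\Ex\tr\YG(a)^2=\overline a^{\,2}+\overline{a^2}$. By Jensen's inequality,
\[
-C_\nu\le F(\nu)+\int\log(1+\lambda y^{-q})\,d\nu\le0\qquad(\nu\in E),
\]
with $C_\nu$ independent of $\lambda$. For the lower bound in \eqref{large}, choose one $\nu\in E$ for which $\nu-b_s$ has compact support.

For the upper bound, let
\[
h_\lambda(y)=\log\big(1+\lambda\max(|y|,1)^{-q}\big)=\int_0^\lambda\frac{du}{u+\max(|y|,1)^q}.
\]
By \eqref{dual}, the integrand has seminorm at most $C/(1+u)$, so $[h_\lambda]\le C\log\lambda$. Hence
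\begin{align*}
F(\nu)-K_s(\nu)&\le-\int h_\lambda b_s+C\,\En(\nu-b_s)^{1/2}\log\lambda-\En(\nu-b_s)+e(s)\\
&\le-\int h_\lambda b_s+C\log^2\lambda .
\end{align*}
Replacing $h_\lambda$ by $\log(1+\lambda y^{-q})$ changes the last integral by $O(1)$. This proves \eqref{large}.

On scalar sources, $w_s$ is finite, convex and nondecreasing. It is therefore determined by its Legendre transform $\gamma_s(\delta_\xi)+\rho\xi^2/2$ on $\xi>0$. By \eqref{large} it determines $s$, so $s\mapsto\gamma_s$ is injective. Finally, $w_0(-\lambda)\sim-c\lambda^\alpha$ with $c>0$ and $0<\alpha<1$, which gives the asserted behaviour of $\gamma_0(\delta_\xi)$.
\end{proof}

\section{Conclusion}
The untruncated planar flow in the matrix size has interacting fixed points that govern the critical one-matrix and $O(\n)$ models. These fixed points are reached once the critical edge has been sent to infinity by a change of variables. They forget the details of the potential and of that change of variables. Along the deformations induced by polynomial potentials the flow is exactly linear, and its exponents are those of two-dimensional gravity.

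Several questions remain. We have not shown that $I_0$ or $\gamma_0$ has a convergent expansion in traces, nor that fixed points of truncations approach them. Theorem \ref{thm:wetterich} does not cover index-dependent regulators such as those of \cite{EK,P1}. In the two-matrix example only one matrix flows, the other being integrated out. Finally, the energy $\En$ degenerates at $\n=2$, so central charge one, and with it the $ABAB$ point discussed in \cite{P1}, needs a separate argument.

\appendix
\section{On the background $b_V$}\label{app}
We use the trigonometric parametrization familiar from \cite{Ko,EZ}. For $j\ge0$, let $l=\lceil j/2\rceil$ and $\lambda=2l+1-\kappa_j$. Then $\lambda=1-\kappa_0$ for even $j$, $\lambda=1+\kappa_0$ for odd $j$, and $2\cos\pi\lambda=-\n$. With $x=1/\cosh u$, put
\[
\beta_j(x)=x^{2l}\cosh(\lambda u)\coth u>0\qquad(0<x<1).
\]
We have $e^u=(1+\sqrt{1-x^2})/x$ and $\tanh u=\sqrt{1-x^2}$. Hence $\sqrt{1-x}\,\beta_j(x)$ has a positive limit at $1$. Moreover $\beta_j$ is a convergent series in the powers $x^{\kappa_i-1}$ with $i\ge j$, and its leading coefficient is positive.

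\begin{proof}[Proof of Lemma \ref{lem:background}]
Let $h(x)=x^{2l}\sin(\lambda\varphi)\cot\varphi$, where $\cos\varphi=-1/x$ and $|\operatorname{Re}\varphi|<\pi$. This expression is even in $\varphi$, so $h$ is holomorphic on $\mathbb C\setminus[0,1]$. Its singularities at $0$ and $1$ are integrable. For $x\in(0,1)$, the boundary values correspond to $\varphi=\pi\pm iu$, and the point $-x$ corresponds to $\varphi=iu$. Thus
\[
h_\pm(x)=\cos(\pi\lambda)\,h(-x)\mp i\sin(\pi\lambda)\,\beta_j(x).
\]
It follows that $h_+(x)+h_-(x)+\n h(-x)=0$. It also follows that $h(x)=P_j(x)+c\int_0^1\beta_j(y)(x-y)^{-1}dy$, where $c\ne0$ is real and $P_j$ is the polynomial part of $h$ at infinity. Combining the two identities,
\[
2c\,\frac d{dx}\int_0^1k(x,y)\beta_j(y)\,dy=2P_j(x)+\n P_j(-x)\qquad(0<x<1).
\]
We have $P_0=0$, and for $j\ge1$
\[
P_j(x)=-\sin(\pi\lambda/2)\,x^{2l-1}-\lambda\cos(\pi\lambda/2)\,x^{2l-2}+\cdots .
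\]
For $\lambda=1\pm\kappa_0$, the two sines are equal and nonzero, and the two cosines have opposite signs. So $P_1,P_2,\dots$ form a basis of the polynomials. The map $P\mapsto2P(x)+\n P(-x)$ is invertible because $\n<2$. Hence a unique finite combination of $\beta_1,\beta_2,\dots$ makes $V+2\int k\,b_V$ constant. Adding a multiple of $\beta_0$ normalizes the mass.
\end{proof}

The background is unique in $L^p$, because the difference of two backgrounds is neutral and has zero energy. In particular, $b_V$ is symmetric about $\frac12$ in the even setting.

It remains to exhibit tuned sequences. In the positive setting, take $b_V=\sum_{j\le m}g_j\beta_j$, with $g_0,\dots,g_{m-1}$ small and $g_m$ fixed by the mass. The corresponding $V$ is a polynomial of bounded degree, and it is $m$-critical when $g_0=\dots=g_{m-1}=0$. By triangularity, $c_0(V),\dots,c_{m-1}(V)$ can be given arbitrary small values. The ratios $\beta_j/\beta_m$ are bounded on $[\frac12,1)$, so $b_V\ge0$ there. In the even setting, use $(x(1-x))^{j-1/2}$ in place of $\beta_j$. By \eqref{cheb}, these densities have symmetric polynomial potentials.

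\end{document}
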